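# Achieving the Optimal Dimension Dependence for Dynamic Regret with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A variation budget is a standard model of non-stationarity in online convex optimization. With horizon $T$ and budget $V$, the minimax dynamic regret under noisy gradients is $\Theta(T^{2/3}V^{1/3})$. The lower bound relies on the noise, so it leaves open the rate for a learner that sees one exact gradient per round. We determine this rate jointly in $T$, $V$ and the dimension $d$, up to logarithmic factors, for all $d\gtrsim\log T$. For Lipschitz losses it is
$$\min\{T^{2/3}V^{1/3},\ dV+d^{1/6}T^{1/3}V^{2/3}\},$$
and for smooth losses whose global minimizers are feasible it is
$$\min\{T^{1/3}V^{2/3},\ dV+T^{1/4}V^{3/4}\}.$$
Both are cases of one result for Hölder continuous gradients. The upper bounds come from a momentum method and a cutting-plane method that takes short steps toward a Gaussian-weighted centroid. The lower bounds lose no logarithmic factor, and they hold for randomized learners that also observe function values.

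## 1 Introduction

Online convex optimization models learning in an environment that changes over time. In round $t$, a learner plays a point $x_t$ of a convex set $\mathcal X\subset\mathbb R^d$, pays $f_t(x_t)$, and observes $\nabla f_t(x_t)$. We study its dynamic regret under a variation budget:
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\mathcal X}f_t(x)\Big),\qquad \sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|\le V.\tag{1}$$

Two neighboring feedback models are well understood. With noisy gradients, Besbes, Gur and Zeevi [3] proved that the minimax regret is $\Theta(T^{2/3}V^{1/3})$. If all of $f_t$ is revealed, playing the previous minimizer has regret $O(V)$ [11, 22]. Exact gradients lie between these models. The $O(T^{2/3}V^{1/3})$ bound still applies, and $O(\sqrt{TV})$ is known for smooth losses [19]. To our knowledge, the literature gives no matching lower bounds and does not identify the role of the dimension.

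**Table 1.** Dynamic regret with one exact gradient per round, for $1\le V\le T$. The lower bound assumes $d\ge C\ln T$.

| Algorithm | Lipschitz losses | Smooth losses | Theorem |
|---|---|---|---|
| Besbes et al. [3] | $O(T^{2/3}V^{1/3})$ | $O(T^{2/3}V^{1/3})$ | |
| Wan et al. [19] | | $O(\sqrt{TV})$ | |
| Algorithm 1 | $O(T^{2/3}V^{1/3})$ | $O(T^{1/3}V^{2/3})$ | 3.1 |
| Algorithm 2 | $\tilde O(dV+d^{1/6}T^{1/3}V^{2/3})$ | $\tilde O(dV+T^{1/4}V^{3/4})$ | 4.1 |
| Lower bound | minimum of the two rows above | minimum of the two rows above | 3.2, 4.2 |

In this work, we treat losses with $\alpha$-Hölder gradients, where $\alpha=0$ means Lipschitz and $\alpha=1$ means smooth. Put
$$N=T/V,\qquad K_\infty=N^{\frac{2}{3+3\alpha}},\qquad K_d=\big(d^{\frac{1-\alpha}{2}}N\big)^{\frac1{3+\alpha}}.\tag{2}$$
We prove that, for every $d\ge C\ln T$, the minimax regret is
$$\tilde\Theta\big(V\cdot\min\{K_\infty,\ d+K_d\}\big).$$

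For the dimension-free term, we give a speed-damped momentum method (SDM) and show that it is optimal as soon as $d\gtrsim K_\infty$. For the dimension-dependent term, we give a Gaussian centroid pursuit method (GCP). A cutting-plane method pays for every probe that overshoots into a region of high loss. In each phase of GCP there are $\tilde O(d)$ cuts, but their squared depths sum to only $\tilde O(1)$. This yields the factor $d^{1/6}$ for Lipschitz losses and removes the dimension from the $T^{1/4}V^{3/4}$ term for smooth losses.

### 1.1 Related Work

**Dynamic Regret.** The model (1) is due to [3]. Zhang et al. [21] attain its rate up to logarithms without knowing $V$. Yang et al. [20] compare exact and noisy gradients under a different budget, the path length of the minimizers. Zhao and Zhang [22] obtain $O(V)$ regret for smooth, strongly convex losses with several gradients per round. Kamijima et al. [12] give per-round guarantees for an accelerated proximal gradient method when the objective varies gradually. We use the blockwise comparators of [3], and we sum descent inequalities against the budget as in [19, 22].

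**Momentum and Cutting Planes.** SDM builds on Nesterov's method [18], on variants with feasible query points [2], and on the inexact quadratic bound of [8]. Damping that depends on the speed is studied in [1]. GCP combines the center-of-gravity method [15], level cuts [14], and the averaging step of anytime online-to-batch conversion [7]. Gaussian-weighted centroids were used for chasing nested convex bodies in [6]. Cutting planes with low regret for a fixed target appear in [9].

**Oracle Lower Bounds.** Our first construction starts from the maximum of coordinates [17], local smoothing [10], and the bit-revealing arguments used against randomized methods [5]. Here the hard instances must also be uniformly close to each other. Our second construction uses a tradeoff between slow search and overshooting, as in posted-price auctions [13].

## 2 Preliminaries

### 2.1 Notations and Assumptions

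Norms are Euclidean and $r_+=\max\{r,0\}$. The set $\mathcal X$ is convex and compact, has nonempty interior, and lies in the unit ball. We take $T\ge2$ and $1\le V\le T$. Constants are absolute, and we do not optimize them. The notation $\tilde O,\tilde\Theta$ hides powers of $\log T$.

**Assumption 2.1.** Fix $\alpha\in[0,1]$. Each $f_t:\mathbb R^d\to\mathbb R$ is convex.

- If $\alpha=0$, then $f_t$ is $1$-Lipschitz, and $\nabla f_t$ is a subgradient selection fixed by the environment.
- If $\alpha>0$, then $\|\nabla f_t(x)-\nabla f_t(y)\|\le\|x-y\|^\alpha$ for all $x,y$, and $f_t$ has a global minimizer in $\mathcal X$.

The last condition holds when minimizers are interior, as assumed in [3]. Our hard instances have interior minimizers.

### 2.2 Minimax Dynamic Regret

Write $e_t(x)=f_t(x)-\min_{\mathcal X}f_t$ and $\nu_t=\sup_{\mathcal X}|f_t-f_{t-1}|$, and set $f_{T+1}=f_T$. Then
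$$|e_t(x)-e_{t-1}(x)|\le2\nu_t\qquad(x\in\mathcal X).\tag{3}$$

**Definition 2.2.** A learner knows $\mathcal X,T,V,\alpha$. It chooses $x_t\in\mathcal X$ as a measurable function of a random seed and the gradients $\nabla f_s(x_s)$, $s<t$. For $\mathcal X$ the unit ball, $\mathcal R_\alpha(d,T,V)$ is the infimum over learners of the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over fixed sequences satisfying Assumption 2.1 and the budget in (1).

Our algorithms are deterministic. Our lower bounds remain true if $f_t(x_t)$ is also revealed.

## 3 Dynamic Regret in High Dimension

### 3.1 Speed-Damped Momentum

SDM uses friction proportional to its current speed. Each update is confined to a half-size copy of $\mathcal X$, which keeps the next extrapolated point feasible.

> **Algorithm 1: Speed-Damped Momentum (SDM)**
>
> **Input:** $a_0=a_1\in\mathcal X$ and $L=4N^{(1-\alpha)/(1+\alpha)}$.
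>
> For $t=1,\dots,T$:
> 1. Set $v_t=a_t-a_{t-1}$ and $\beta_t=1-\|v_t\|$.
> 2. Play $x_t=a_t+\beta_tv_t$ and observe $g_t=\nabla f_t(x_t)$.
> 3. Let $a_{t+1}$ minimize $\langle g_t,a\rangle+\frac L2\|a-x_t\|^2$ over $a\in\frac12(a_t+\mathcal X)$.

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 satisfies $\mathrm{Reg}(T)=O(VK_\infty)$.

For $\alpha=1$ we have $L=4$, so SDM attains $O(T^{1/3}V^{2/3})$ without knowing $T$ or $V$.

### 3.2 A Lower Bound Linear in the Dimension

**Theorem 3.2.** There are constants $c,d_0>0$ such that, for all $d\ge d_0$,
$$\mathcal R_\alpha(d,T,V)\ge c\,V\min\{d,K_\infty\}.$$

**Remark 3.3.** Rotating a hard function to create a new one would use too much of the budget. We keep the slopes of its affine pieces fixed and resample only their offsets. The variation of one switch is then of the same order as the error it causes in each later round of its block.

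## 4 Dynamic Regret with Optimal Dimension Dependence

### 4.1 Gaussian Centroid Pursuit

Let $\pi$ be the law $\mathcal N(0,I_d/d)$ conditioned on $\mathcal X$. GCP keeps an anchor $a$ and a convex set $P$ of candidate minimizers. It probes a point a short distance from $a$ toward the $\pi$-centroid of $P$. The gradient there either certifies descent or cuts off the centroid.

Function values are not observed, so the anchor is updated by a subroutine $\mathrm{Bisect}(a,y)$. It starts from $(\mathrm{lo},\mathrm{hi})=(a,y)$ and lasts $J$ rounds. In each round it plays the midpoint and observes a gradient $g$. The midpoint replaces $\mathrm{lo}$ if $\langle g,\mathrm{hi}-\mathrm{lo}\rangle\le0$, and replaces $\mathrm{hi}$ otherwise. The subroutine returns $\mathrm{lo}$.

The parameters are
$$s=\frac1{2K_d},\quad I=\lceil\log_2T\rceil+1,\quad J=I+2,\quad \Lambda=\ln(16eT),\quad S=\lceil3d\Lambda+8K_d\rceil .$$

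> **Algorithm 2: Gaussian Centroid Pursuit (GCP)**
>
> **Input:** $a\in\mathcal X$.
>
> Repeat epochs until round $T$. An epoch consists of phases $l=1,\dots,I$. Phase $l$ sets $\varepsilon=2^{1-l}$ and $P=\mathcal X$, and performs the following step $S$ times:
> 1. If $\pi(P)<e^{-d\Lambda}$, play $a$ for $J+1$ rounds and end the step.
> 2. Set $c=\mathbb E_\pi[u\mid u\in P]$. Play $y=a+s(c-a)$ and observe the gradient $g$.
> 3. If $\langle g,y-c\rangle<\varepsilon$, cut: $P\leftarrow P\cap\{u:\langle g,y-u\rangle\ge\varepsilon\}$.
> 4. Set $a\leftarrow\mathrm{Bisect}(a,y)$.

**Theorem 4.1.** Under Assumption 2.1, in every dimension $d\ge1$, Algorithm 2 satisfies
$$\mathrm{Reg}(T)=O\big(V(d+K_d)\log^3T\big).$$

### 4.2 A Matching Lower Bound

The term $VK_d$ comes from steep walls that never move and therefore use no budget. A small change in the loss draws the learner into a region whose walls it has not located. It must then advance slowly or pay for overshooting them.

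**Theorem 4.2.** There are constants $c,C>0$ such that $\mathcal R_\alpha(d,T,V)\ge c\,VK_d$ whenever $C\ln T\le d\le K_d$.

Combining the four theorems gives the main result.

**Theorem 4.3.** There are constants $c,C>0$ such that, for all $\alpha\in[0,1]$, $1\le V\le T$ and $d\ge C\ln T$,
$$c\,V\min\{K_\infty,d+K_d\}\ \le\ \mathcal R_\alpha(d,T,V)\ \le\ C\,V\min\{K_\infty,(d+K_d)\log^3T\}.$$

*Proof.* The upper bound follows from Theorems 3.1 and 4.1. If $d\ge K_d$, then $d+K_d\le2d$, and Theorem 3.2 gives the lower bound. Otherwise $d+K_d\le2K_d$, and Theorem 4.2 gives it. ∎

**Remark 4.4.** Up to logarithms, the regret is $VK_d$ until $d=N^{2/(5+3\alpha)}$, then $dV$ until $d=K_\infty$, and $VK_\infty$ thereafter. For Lipschitz losses, exact gradients therefore improve on noisy ones precisely when $d\ll N^{2/3}$. For smooth losses, the rate is the same throughout $\log T\lesssim d\lesssim N^{1/4}$.

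## 5 Conclusion and Discussion

We determined the minimax dynamic regret with exact gradients, within a factor $O(\log^3T)$, in all dimensions $d\ge C\ln T$. The characterization does not cover smaller dimensions. GCP needs to know $V$ and uses exact centroids, and we have not analyzed its running time. It remains open whether the dimension-dependent rate can be attained with an unknown budget, or for $\alpha>0$ when the global minimizers are infeasible.

## References

[1] H. Attouch, R. I. Boţ, E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. *J. Eur. Math. Soc.*, 2023.

[2] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

[3] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[4] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

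[5] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[7] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[8] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[9] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

[10] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[11] A. Jadbabaie, A. Rakhlin, S. Shahrampour, K. Sridharan. Online optimization: competing with dynamic comparators. *AISTATS*, 2015.

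[12] T. Kamijima, N. Marumo, A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

[13] R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

[14] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.

[15] A. Y. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.

[16] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

[19] Y. Wan, L. Zhang, M. Song. Improved dynamic regret for online Frank–Wolfe. *COLT*, 2023.

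[20] T. Yang, L. Zhang, R. Jin, J. Yi. Tracking slowly moving clairvoyant: optimal dynamic regret of online learning with true and noisy gradient. *ICML*, 2016.

[21] L. Zhang, T. Yang, R. Jin, Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.

[22] P. Zhao, L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. *L4DC*, 2021.

## A Proofs of Section 3

### A.1 Preliminary Lemmas

**Lemma A.1.** Under Assumption 2.1, the following hold for $x,y\in\mathcal X$, with $\delta=1/N$ and $L$ as in Algorithm 1.

1. $\|\nabla f_t(x)\|\le2$ and $e_t(x)\le4$.
2. $f_t(y)\le f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac L2\|y-x\|^2+2\delta$.
3. $\|\nabla f_t(x)\|\le2e_t(x)^{\alpha/(1+\alpha)}$, where $0^0=1$.

*Proof.* Part 1 holds because $\mathcal X$ has diameter at most $2$ and, for $\alpha>0$, the gradient vanishes somewhere in $\mathcal X$.

For part 2, let $r=\|y-x\|$. The linearization error is at most $2r^{1+\alpha}$. This is at most $2\delta$ if $r^{1+\alpha}\le\delta$. Otherwise it is at most $2\delta^{-(1-\alpha)/(1+\alpha)}r^2=\frac L2r^2$.

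Part 3 is immediate if $\alpha=0$ or $e_t(x)=0$. Otherwise, move a distance $r$ from $x$ against the gradient. The loss cannot fall below its global minimum, so $r\|\nabla f_t(x)\|\le e_t(x)+r^{1+\alpha}$. Take $r=e_t(x)^{1/(1+\alpha)}$. ∎

Both lower bounds use the following *random offsets*. Given integers $k,m\ge1$, let
$$p=2^{-16},\qquad q=p/m,\qquad\rho=4/\sqrt k,\qquad\theta_j=\rho(1+j/m)\in(\rho,2\rho]\quad(j\in[m]).$$
Draw independent bits $B_{ij}\sim\mathrm{Bernoulli}(q)$ for $i\in[k]$ and $j\in[m]$. Put $b_i=\max(\{0\}\cup\{\theta_j:B_{ij}=1\})$.

**Lemma A.2.** We have $\Pr(\|b\|>1/4)\le1/64$. Also, every $z\in\mathbb R^k$ with $\|z\|\le1$ has at least $3k/4$ coordinates with $z_i\ge-\rho/2$.

*Proof.* Since $\mathbb E\|b\|^2\le4\rho^2kmq=64p$, Markov's inequality gives the first claim. At most $4/\rho^2=k/4$ coordinates of $z$ are below $-\rho/2$. ∎

The *regularity constant* of a function means its Lipschitz constant if $\alpha=0$, and the $\alpha$-Hölder constant of its gradient otherwise. It is subadditive. Define
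$$\chi(r)=\begin{cases}r_+^2,&r\le1,\\2r-1,&r>1,\end{cases}\qquad\psi(x)=2\chi(100\|x\|-98).$$
Both functions are convex and have bounded, Lipschitz gradients. Their regularity constants are therefore bounded uniformly in $\alpha$ and $d$. Moreover, $\psi=0$ for $\|x\|\le0.98$ and $\psi\ge2$ for $\|x\|\ge0.99$.

In both lower bounds, we draw the loss sequence independently of the learner's seed. By averaging, it suffices to bound the expected regret of deterministic learners.

### A.2 Proof of Theorem 3.1

Since $a_{t+1}\in\frac12(a_t+\mathcal X)$, induction gives $a_t\in\mathcal X$, $a_t+v_t\in\mathcal X$ and $\|v_t\|\le1$. Thus $\beta_t\in[0,1]$ and $x_t\in\mathcal X$.

For $w\in\frac12(a_t+\mathcal X)$, strong convexity of the update objective gives
$$\langle g_t,a_{t+1}-w\rangle+\tfrac L2\|a_{t+1}-x_t\|^2\le\tfrac L2\big(\|w-x_t\|^2-\|w-a_{t+1}\|^2\big).$$
With Lemma A.1(2) and convexity of $f_t$, this yields
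$$e_t(a_{t+1})\le e_t(w)+\tfrac L2\big(\|w-x_t\|^2-\|w-a_{t+1}\|^2\big)+2\delta.\tag{4}$$

**Step 1: Bounding the speed.** Let $E_t=e_t(a_t)+\frac L2\|v_t\|^2$. Take $w=a_t$ in (4), and use (3) and $\beta_t^2\le\beta_t$:
$$E_{t+1}\le E_t-\tfrac L2\|v_t\|^3+2\delta+2\nu_{t+1}.$$
Summing gives $E_{T+1}+\frac L2\sum_{t\le T}\|v_t\|^3\le4+4V\le8V$.

Put $M=(LN)^{1/3}=4^{1/3}K_\infty$, so that $LT/M^2=MV$. The last bound and Hölder's inequality give
$$\sum_{t\le T}\|v_t\|\le\frac{3T}M,\qquad\sum_{t\le T}\|v_t\|^2\le\frac{7T}{M^2},\qquad L\|v_{T+1}\|\le4\sqrt{LV}\le8MV.\tag{5}$$
The final inequality uses $4\le L\le4N$, which implies $\sqrt L\le2M$.

**Step 2: Bounding the error of $a_t$.** For any $u_t\in\mathcal X$, take $w=(a_t+u_t)/2$ in (4):
$$\tfrac12\big(e_t(a_t)-e_t(u_t)\big)\le E_t-E_{t+1}+2\delta+2\nu_{t+1}+\tfrac L2\langle u_t-a_t,v_{t+1}-\beta_tv_t\rangle .$$
Since $1-\beta_t=\|v_t\|$ and $\|u_t-a_t\|\le2$, the inner product is at most
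$$\langle u_t-a_t,v_{t+1}\rangle-\langle u_t-a_{t-1},v_t\rangle+3\|v_t\|^2 .$$
Summing and using $v_1=0$, we obtain
$$\sum_te_t(a_t)\le\sum_te_t(u_t)+16V+2L\|v_{T+1}\|+L\sum_{t=2}^T\langle u_{t-1}-u_t,v_t\rangle+3L\sum_t\|v_t\|^2 .$$

Start a block at $t=1$ and at every $t$ in one residue class modulo $\lceil M\rceil$. Choose the class on which the sum of $\|v_t\|$ is smallest. By (5), that sum is at most $3T/M^2$.

Within each block, let $u_t$ minimize the first loss of the block. Then (3) gives $\sum_te_t(u_t)\le2\lceil M\rceil V$. The term containing $u_{t-1}-u_t$ is at most $6LT/M^2=6MV$. Hence $\sum_te_t(a_t)=O(MV)$ by (5).

**Step 3: Passing to the played points.** Apply Lemma A.1(2) at $a_t$ to the two feasible points $a_t\pm v_t$, and add the inequalities. Since $e_t(a_t-v_t)\ge0$,
$$e_t(a_t+v_t)\le2e_t(a_t)+L\|v_t\|^2+4\delta .$$
By convexity, the same bound holds for $e_t(x_t)$. Summing gives $\mathrm{Reg}(T)=O(MV)$. ∎

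### A.3 Proof of Theorem 3.2

**Step 1: Constructing the losses.** Take $d_0=2^{22}$ and set
$$\tau=\lceil2^{-22}\min\{d,K_\infty\}\rceil,\qquad k=m=32\tau/p,\qquad\varepsilon=c_1\tau/N,$$
where $c_1>0$ is a small absolute constant. Then $k\le d$ and $\tau\le K_\infty\le N\le T$. For random offsets $b$, put $\lambda=\rho/k$ and
$$F(x)=\max\Big\{0,\max_{i\le k}(x_i+b_i)\Big\},\qquad F_\lambda(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad f=\frac{\varepsilon}{2\rho}F_\lambda+\varepsilon\psi .$$
Use an independent copy of $f$ in each of $\lfloor T/\tau\rfloor$ blocks of $\tau$ rounds. Keep the last loss for the remaining rounds.

The Moreau envelope $F_\lambda$ is nonnegative, convex and $1$-Lipschitz. Its gradient is $1/\lambda$-Lipschitz, and $F-\lambda/2\le F_\lambda\le F$. The first summand of $f$ thus has regularity constant at most
$$\varepsilon\rho^{-1}\lambda^{-\alpha}\le\varepsilon k^{(1+3\alpha)/2}\le2^{42}c_1\tau^{(3+3\alpha)/2}/N\le2^{42}c_1 .$$
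Also $\varepsilon\le c_1$. For small $c_1$, the regularity constant of $f$ is therefore at most $1$.

Since $f(0)\le\varepsilon$ and $f\ge2\varepsilon$ for $\|x\|\ge0.99$, all global minimizers are interior. Any two copies of $F$ differ by at most $2\rho$ everywhere, and so do their envelopes. The total variation is at most $\varepsilon T/\tau\le V$.

**Step 2: Bounding the information in one round.** The function $F$ is the maximum of the known pieces $0,x_1,\dots,x_k$ and of the pieces $x_i+\theta_j$ with $B_{ij}=1$.

Fix a query $x$. Form $F'$ by deleting those pieces $x_i+\theta_j$ whose value at $x$ is below $F(x)-\lambda$. The proximal point of $F'$ is $y=x-\lambda\zeta$, where $\zeta\ge0$ and $\sum_i\zeta_i\le1$. Thus $F'(y)\ge F(x)-\lambda$, while every deleted piece is still below $F(x)-\lambda$ at $y$. So $F(y)=F'(y)$. Since $F\ge F'$, the point $y$ is also the proximal point of $F$. Therefore $f(x)$ and $\nabla f(x)$ are determined by the pieces with value at least $F(x)-\lambda$.

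The feedback can now be generated as follows. Read the $k^2$ bits in decreasing order of $x_i+\theta_j$ until a $1$ is found or the list ends. If a $1$ is found at value $v$, also read all bits with value at least $v-\lambda$.

Given the past, unread bits are independent $\mathrm{Bernoulli}(q)$ variables. The first stage thus reads at most $1/q=k/p$ new bits in expectation. The second reads at most $2k$, because consecutive $\theta_j$ differ by $\lambda$. A whole block reads at most $2\tau k/p=k^2/16$ bits in expectation.

**Step 3: Characterizing the regret.** Fix a round of a block, with query $x$. With probability at least $3/4$, at most $k^2/4$ bits of this block have been read before it. In that case Lemma A.2 leaves at least $k^2/2$ unread bits $B_{ij}$ with $x_i\ge-\rho/2$. The conditional probability that all of them vanish is at most $e^{-qk^2/2}\le e^{-16}$.

If one of them equals $1$, then $F_\lambda(x)\ge\rho/2-\lambda/2\ge\rho/4$, so $f(x)\ge\varepsilon/8$. With probability at least $63/64$, we also have $\|b\|\le1/4$, and then $\min f=f(-b)=0$.

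The error in this round is therefore at least $\varepsilon/8$ with probability at least $1/2$. The blocks cover at least $T/2$ rounds, so $\mathbb E\,\mathrm{Reg}(T)\ge T\varepsilon/32=c_1\tau V/32$. ∎

## B Proofs of Section 4

### B.1 Preliminary Lemmas

**Lemma B.1.** Let $\mu$ be $\mathcal N(0,I_d/d)$ conditioned on a convex set of positive volume, and let $c$ be its mean. For every unit vector $w$ and every $r\ge0$,
$$\mu\{u:\langle w,u-c\rangle\le-r\}\le\min\{1-1/e,\ e^{-dr^2/2}\}.$$

*Proof.* For a log-concave density, every halfspace containing the mean has mass at least $1/e$ [16]. This gives the first bound.

By the Brascamp–Lieb inequality [4], a Gaussian with covariance $I_d/d$, conditioned on a convex set, has variance at most $1/d$ in every direction. Every exponential tilt of $\mu$ has this form. Hence $\eta\mapsto\ln\mathbb E_\mu e^{\eta\langle w,u-c\rangle}$ has second derivative at most $1/d$, and so is at most $\eta^2/(2d)$. Chernoff's bound finishes the proof. ∎

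Fix an epoch of Algorithm 2 that starts in round $t_0$, and define
$$\phi_t(x)=e_t(x)-2\sum_{t_0<j\le t}\nu_j .$$
By (3), $\phi_t(x)$ is nonincreasing in $t$ for each $x\in\mathcal X$.

**Lemma B.2.** Suppose a step with level $\varepsilon$ and anchor $a$ probes $y$ in round $t$. Let $a'$ be the new anchor and $t'=t+J+1$. Then
$$\phi_{t'}(a')\le\min\{\phi_t(a),\ \phi_t(y)+s\varepsilon/2\}.$$

*Proof.* By the subgradient inequality, the midpoint in Bisect has current loss at most that of the endpoint it replaces. Thus neither $\phi(\mathrm{lo})$ nor $\phi(\mathrm{hi})$ ever increases. At the end, $\|\mathrm{hi}-\mathrm{lo}\|\le2s\,2^{-J}\le s\varepsilon/4$, and the losses are $2$-Lipschitz on $\mathcal X$. ∎

Since $y-a=\frac s{1-s}(c-y)$, convexity gives, at every probe,
$$e_t(y)\le e_t(a)+\frac s{1-s}\langle g,c-y\rangle.\tag{6}$$

**Lemma B.3.** After a completed phase with level $\varepsilon$, the anchor satisfies $\phi_t(a)\le2\varepsilon$, where $t$ is the next round.

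*Proof.* We use induction on the phase. At its start we have $\phi(a)\le4\varepsilon$, by the induction hypothesis or, in the first phase, by Lemma A.1(1).

Let $x^*$ minimize $f_{t_0}$ on $\mathcal X$. Put $\xi=1/(16T)$ and $Q=(1-\xi)x^*+\xi\mathcal X$. Every level exceeds $1/(2T)$, so $\phi_t(u)\le4\xi\le\varepsilon/2$ for $u\in Q$ and $t\ge t_0$. The Gaussian density varies by at most a factor $e^{d/2}$ on the unit ball. Hence $\pi(Q)\ge\xi^de^{-d/2}\ge e^{-d\Lambda}$.

Suppose a cut in round $t$ removes some $u\in Q$. Then
$$\phi_t(y)\le\phi_t(u)+\langle g,y-u\rangle\le3\varepsilon/2,$$
and Lemma B.2 proves the claim.

Otherwise $Q\subset P$ throughout the phase, so all $S$ steps make a probe. By Lemma B.1, each cut multiplies $\pi(P)$ by at most $1-1/e\le e^{-1/3}$. There are thus at most $3d\Lambda$ cuts, and at least $8K_d$ steps have $\langle g,y-c\rangle\ge\varepsilon$. By (6) and Lemma B.2, each such step lowers $\phi(a)$ by at least $s\varepsilon/2=\varepsilon/(4K_d)$, and no step raises it. The total decrease is at least $2\varepsilon$. ∎

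Define the *depth* of a probe as $r=\langle g,c-y\rangle_+/\|g\|$, with $r=0$ if $g=0$.

**Lemma B.4.** Every probe satisfies $e_t(y)\le2e_t(a)+(8sr)^{1+\alpha}$. The depths within one phase satisfy $\sum r^{1+\alpha}\le4\Lambda d^{(1-\alpha)/2}$.

*Proof.* From (6), $s\le1/2$ and Lemma A.1(3),
$$e_t(y)\le e_t(a)+4sr\,e_t(y)^{\alpha/(1+\alpha)}.$$
If $e_t(y)>2e_t(a)$, this implies $e_t(y)\le(8sr)^{1+\alpha}$. This proves the first claim.

A probe with $r>0$ causes a cut, and every retained point satisfies $\langle g,u-c\rangle\le-r\|g\|$. By Lemma B.1, each cut multiplies $\pi(P)$ by at most $\min\{e^{-1/3},e^{-dr^2/2}\}$. This also holds when $g=0$, since then $P$ becomes empty.

Before the last cut of the phase, $\pi(P)\ge e^{-d\Lambda}$. The last cut has depth at most $2$. There are therefore at most $3d\Lambda+1\le4d\Lambda$ cuts, and $\sum r^2\le2\Lambda+4\le3\Lambda$. Hölder's inequality gives
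$$\sum r^{1+\alpha}\le(4d\Lambda)^{(1-\alpha)/2}(3\Lambda)^{(1+\alpha)/2}\le4\Lambda d^{(1-\alpha)/2}.\qquad∎$$

### B.2 Proof of Theorem 4.1

The regret never exceeds $4T$, so we may assume $d\le T$. Then $K_d\le T$. A full epoch has $H=IS(J+1)=O((d+K_d)\log^3T)$ rounds.

Let $A_i$ be the error of the anchor in the first round of epoch $i$. Let $V_i$ be the variation within that epoch, including the transition to the next one. Then $\sum_iV_i\le V$ and $A_1\le4$. The last level is at most $1/T$, so Lemma B.3 gives
$$A_{i+1}\le2/T+2V_i .$$

By Lemma B.2, the anchor has error at most $A_i+2V_i$ throughout epoch $i$. All points played in a step lie on its segment $[a,y]$. By convexity, (3) and Lemma B.4, each of its $J+1$ rounds has error at most
$$2A_i+6V_i+(8sr)^{1+\alpha},$$
where $r=0$ for a step without a probe.

Over all rounds, the first two terms sum to at most $8H+4+10HV=O(HV)$. There are at most $T/H+1$ epochs, and $S\ge8K_d$. By Lemma B.4, the last term sums to at most
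$$\Big(\frac TH+1\Big)I(J+1)\cdot\frac{16}{K_d^{1+\alpha}}\cdot4\Lambda d^{\frac{1-\alpha}2}\ \le\ 64\Lambda\,\frac{K_d^2}N\Big(\frac T{8K_d}+I(J+1)\Big).$$
Here we used $d^{(1-\alpha)/2}=K_d^{3+\alpha}/N$. Since $K_d^2/N\le VK_d$, the right side is $O(VK_d\log^3T)$. ∎

### B.3 Proof of Theorem 4.2

**Step 1: Constructing disjoint caps.** Let $n=\lceil8\ln(2T)\rceil$. By Hoeffding's inequality, a uniform word in $\{1,2,3,4\}^n$ agrees with a fixed word in more than $n/2$ places with probability at most $e^{-n/8}$. Greedy selection thus gives $2T$ words, any two of which agree in at most $n/2$ places.

Their normalized one-hot encodings form a set $\mathcal U\subset\mathbb R^{4n}$ of nonnegative unit vectors with pairwise inner products at most $1/2$. Put $k=d-4n$. For $C$ large enough, $k\ge\max\{d/2,2^{14}\}$.

Write $x=(w,z)\in\mathbb R^{4n}\times\mathbb R^k$, and let $h_u(x)=16\langle u,w\rangle-14$. The caps $\{h_u>0\}$ are disjoint within the unit ball, because $\|u+u'\|\le\sqrt3<7/4$ for $u\ne u'$.

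**Step 2: Constructing the losses.** Set
$$\tau=\lceil K_d\rceil,\qquad m=8\tau,\qquad\varepsilon=c_2\tau/N,$$
where $c_2>0$ is a small absolute constant. The hypothesis $d\le K_d$ and (2) imply $K_d\le N^{2/5}$. Hence $k\le m$, $\tau\le T$ and $\varepsilon\le2c_2$.

For each $u\in\mathcal U$, draw independent bits $B^u_{ij}$ and offsets $b^u$ as in Appendix A.1. These are drawn once and never change. Define
$$\ell_{uij}(x)=z_i+\theta_j-2\rho\,(1-h_u(x)),$$
$$\mathcal C=\{x:\ z\le0,\ \ \ell_{uij}(x)\le0\text{ whenever }B^u_{ij}=1\},\qquad W(x)=\frac{\mathrm{dist}(x,\mathcal C)^{1+\alpha}}{8(1+\alpha)} .$$
In each of $\lfloor T/\tau\rfloor$ blocks of $\tau$ rounds, draw an independent uniform $u\in\mathcal U$ and use the convex loss
$$f^u=W+\varepsilon\chi(1-h_u)+\varepsilon\psi .$$
Keep the last loss for the remaining rounds.

We check regularity. The residual $\zeta=x-\Pi_{\mathcal C}x$ is $1$-Lipschitz in $x$, and $\nabla W=\frac18\|\zeta\|^{\alpha-1}\zeta$, taken to be $0$ on $\mathcal C$. For $\|\zeta\|\ge\|\zeta'\|$,
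$$\big\|\|\zeta\|^{\alpha-1}\zeta-\|\zeta'\|^{\alpha-1}\zeta'\big\|\le\|\zeta\|^{\alpha-1}\big(\|\zeta-\zeta'\|+\|\zeta\|-\|\zeta'\|\big)\le3\|\zeta-\zeta'\|^\alpha .$$
So $W$ has regularity constant at most $3/8$. For small $c_2$, that of $f^u$ is at most $1$.

On the unit ball, $0\le\chi(1-h_u)\le61$. The total variation is thus at most $61\varepsilon T/\tau\le V$.

The point $(\frac78u,0)$ lies in $\mathcal C$ and has loss $\varepsilon$. Hence $\min f^u\le\varepsilon$, and all global minimizers are interior. If $\|b^u\|\le1/4$, the point $(\frac{15}{16}u,-b^u)$ lies in $\mathcal C$, has norm below $0.98$, and has loss $0$. Lemma A.2 gives
$$\mathbb E\min f^u\le\varepsilon/64.\tag{7}$$

**Step 3: Identifying what a query reveals.** Say that $x$ *exposes* $B^u_{ij}$ if $h_u(x)>0$ and $\ell_{uij}(x)>0$. We claim that the exposed bits determine $\Pi_{\mathcal C}x$.

Let $\bar x$ be the projection of $x$ onto the larger polyhedron defined by $z\le0$ and the exposed constraints whose bit is $1$. All constraint normals are entrywise nonnegative, so $\bar x\le x$ entrywise. A constraint with $\ell_{uij}(x)\le0$ therefore also holds at $\bar x$. If $h_u(x)\le0$, then $h_u(\bar x)\le0$, and
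$$\ell_{uij}(\bar x)\le\bar z_i+\theta_j-2\rho\le0 .$$
Thus $\bar x\in\mathcal C$, so $\bar x=\Pi_{\mathcal C}x$, which proves the claim.

Let the *past* consist of the caps drawn so far and the bits exposed by earlier queries. It determines the next query. Given the past, the unexposed bits are independent $\mathrm{Bernoulli}(q)$ variables.

**Step 4: Bounding the cost of exposure.** Fix a block with cap $u$. Let $n_t$ count the bits of this cap that are first exposed by $x_t$.

Suppose $n_t\ge2k$, and let $r=\lfloor n_t/(2k)\rfloor\ge n_t/(4k)$. For each $i$, the values $\ell_{uij}(x_t)$ are spaced $\rho/m$ apart, so at most $r$ of them lie in $(0,r\rho/m]$. Hence at least $n_t-rk\ge k$ newly exposed constraints have value above $r\rho/m$. Since $qk\le1$, one of them has bit $1$ with conditional probability at least $qk/2$.

Each normal has length $\sqrt{1+(32\rho)^2}\le2$. On that event, $\mathrm{dist}(x_t,\mathcal C)\ge r\rho/(2m)$, and so $W(x_t)\ge\frac r{64}(\rho/m)^{1+\alpha}$. For every value of $n_t$, it follows that
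$$\mathbb E[W(x_t)\mid\text{past}]\ge\kappa\,(n_t-2k)_+,\qquad\kappa=\frac q{512}\Big(\frac\rho m\Big)^{1+\alpha}.\tag{8}$$

**Step 5: Characterizing the regret.** Before the block, the learner has entered at most $T$ of the $2T$ caps. With probability at least $1/2$, it has never entered cap $u$. On this event there are two cases.

- Every round of the block has $h_u(x_t)<3/4$. Then $\sum_t\varepsilon\chi(1-h_u(x_t))\ge\tau\varepsilon/16$.
- Some round has $h_u(x_t)\ge3/4$. That query exposes every $B^u_{ij}$ with $z_i\ge-\rho/2$. Lemma A.2 gives $\sum_tn_t\ge3km/4$, so $\sum_t(n_t-2k)_+\ge km/2$.

In the second case, $\rho/m=1/(2\tau\sqrt k)$ yields
$$\kappa\sum_t(n_t-2k)_+\ge\frac p{4096}\,k^{\frac{1-\alpha}2}\tau^{-1-\alpha}\ge\frac{\tau\varepsilon}{16}.$$
The last inequality holds for $c_2\le2^{-13}p$, because $\tau^{3+\alpha}\le16K_d^{3+\alpha}\le32k^{(1-\alpha)/2}N$.

By (8) and the tower property, the expected loss of the block is at least
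$$\mathbb E\sum_t\big[\kappa(n_t-2k)_++\varepsilon\chi(1-h_u(x_t))\big]\ge\frac{\tau\varepsilon}{32}.$$
By (7), its expected regret is at least $\tau\varepsilon/64$. There are at least $T/(2\tau)$ blocks, so
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{T\varepsilon}{128}\ge\frac{c_2}{128}\,VK_d.\qquad∎$$
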